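# The Bayesian Cut Integral to Uniform Relative Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Scoring a partition of a graph into $C$ communities under the Bayesian Cut model requires an integral of a product of $C$ incomplete gamma functions. The series of Taborsky et al. for this integral has $C!\,K^C$ terms, and its error vanishes non-uniformly as $K\to\infty$. We show that a positive combination of $O(\log^2(1/\varepsilon))$ values of the integrand has relative error at most $\varepsilon$. The constants are explicit and hold for every $C$ and all positive real shapes and rates. When $C$ and the shapes are unrestricted, this order is optimal among deterministic methods that only sample the integrand to finite precision. The complete evaluation takes $O(C\log^4(C/\varepsilon))$ operations in real arithmetic with $\exp$ and $\log$, whatever the size of the graph. The bound on the number of integrand values extends to models with a separate density for every pair of communities, provided the within-community shapes are bounded below.

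**Index Terms**—graph cut, degree-corrected stochastic block model, marginal likelihood, incomplete gamma function, negative multinomial distribution, quadrature.

## 1 Introduction

Statistical approaches to community detection and image segmentation score a partition by its probability under a generative model, commonly the degree-corrected stochastic block model [2]. To obtain communities rather than arbitrary blocks, the link densities within groups are required to exceed those between groups. Such constraints have been handled by constrained maximum likelihood [3] and by Gibbs sampling [4]. In the Bayesian Cut, Taborsky, Vermue, Korzepa and Mørup [1] integrate the densities out. What remains is the probability that a given one of $C+1$ independent gamma variables is the smallest. It can be extremely small and enters the sampler through ratios, so it is needed to relative accuracy.

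Several tools exist for probabilities of this kind. The main theorem of [1] gives a multiple series for real shapes, without a rate of convergence. For integer shapes there are exact sums [1], [5], whose length grows with the shapes. Laplace approximations are available for the related Lauricella functions [6], and Soch and Allefeld [7] apply library quadrature to Dirichlet exceedance probabilities. Recently, Cotton [8] computed winning probabilities in large contests on a lattice placed by bisection. Inariba [9] analyzed a trapezoidal rule for all finishing places of exponential variables, with a grid that grows with the number of variables and the spread of their rates. We know of no earlier relative error bound for the integral of [1] that is uniform in the shapes, the rates and $C$.

This paper proves such a bound (Theorem 2.1) and shows that its order is optimal for deterministic sampling methods (Theorem 2.2). It then treats separate between-community densities (Theorem 2.3) and gives an algorithm whose operation count depends only on $C$ and the accuracy (Theorem 3.1).

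The quadrature used is the classical tanh rule [10], [11], [12]. The new ingredient is an inequality that bounds the incomplete gamma function at a complex argument by three real values and is preserved under products. The lower bound borrows Newman's geometric spacing [13] and the device of a perturbation vanishing at the sample points, familiar from optimal quadrature in Hardy spaces [14]. The volume estimates in the algorithm are standard for log-concave functions [15].

## 2 Method

Consider a partition $\boldsymbol z$ of a graph $G$ into $C\ge1$ communities. The model of [1] has a density $\eta_c$ within community $c$ and a density $\eta_{out}$ between communities, constrained by $b_c\eta_c\ge\eta_{out}$ with fixed $b_c>0$. Without the constraint, the posteriors of $\eta_{out}$ and of the $b_c\eta_c$ are independent gamma distributions. Denote their shapes by $\mu_0,\mu_c$ and their rates by $B_0,B_c$. Each shape is a link count plus a prior constant.

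The joint probability $p(G,\boldsymbol z)$ is proportional to an explicit factor times
$$
I=\int_0^\infty e^{-B_0x}x^{\mu_0-1}\prod_{c=1}^C\Gamma(\mu_c,B_cx)\,dx,\qquad \Gamma(\mu,x)=\int_x^\infty s^{\mu-1}e^{-s}ds. \tag{1}
$$
Substituting $x=e^t$ gives $I=\int_{\mathbb R}f$, where
$$
f(t)=\exp(\mu_0t-B_0e^t)\prod_{c=1}^C\Gamma(\mu_c,B_ce^t). \tag{2}
$$
This function is entire, and it is log-concave on $\mathbb R$ by Lemma 6.1.

TABLE 1: Notation.

| Notation | Meaning |
|---|---|
| $t^*,\ f^*$ | Mode and maximum of $f$ |
| $F$ | The convex function $\log(f^*/f)$ |
| $M$ | $\max_{0\le i\le C}\max(\mu_i,1/\mu_i)$ |
| $\varepsilon,\ L$ | Relative accuracy in $(0,1/2]$, and $\log(1/\varepsilon)$ |
| $\gamma(\mu,x)$ | Lower incomplete gamma function $\Gamma(\mu)-\Gamma(\mu,x)$ |

### 2.1 Marginalization with a uniform error bound

Quadrature errors are governed by the size of the integrand off the real axis. An estimate that loses a constant on each factor of (2) loses an exponential in $C$ on the product. We instead prove in Lemma 6.2 that every factor $g$ satisfies
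$$
|g(t+iy)|\;g(t+2y)\;g(t-2y)\le g(t)^3\qquad(t,y\in\mathbb R). \tag{3}
$$
The same inequality therefore holds for $f$, whatever the value of $C$.

Call $[a,b]$ a **$K$-window** if
$$
f\ge e^{-3K/2}f^*\ \text{ on }[a,b]\qquad\text{and}\qquad\int_{\mathbb R\setminus[a,b]}f\le e^{-K}I .
$$
The interval $\{f\ge e^{-K}f^*\}$ is one, by Lemma 6.3. Given an interval $[a,b]$, put $r=(b-a)/2$ and
$$
t_k=\frac{a+b}2+r\tanh\frac{k}{2K},\qquad w_k=\frac{r}{K\,(1+\cosh(k/K))}. \tag{4}
$$

**Theorem 2.1.** *Let $C\ge1$, let $\mu_i,B_i>0$ for $i=0,\dots,C$, and let $K\ge2$ be real. Let $[a,b]$ be a $K$-window and $J$ an integer with*
$$
J\ge K\min\{K+\log K,\ 2\log(6MK)\}.
$$
*Then*
$$
\int_0^\infty e^{-B_0x}x^{\mu_0-1}\prod_{c=1}^C\Gamma(\mu_c,B_cx)\,dx=\sum_{k=-J}^{J}w_kf(t_k)+E(K),\qquad |E(K)|\le 9e^{-K}I. \tag{5}
$$

*Proof.* See Appendix 6.2, which uses the lemmas of Appendix 6.1. □

With $K=\log(9/\varepsilon)$, the number of terms is $O(L\min\{L,\log(2ML)\})$, and hence always $O(L^2)$. For example, $K=21$ and $J=505$ give relative error below $10^{-8}$ with 1011 terms, for every $C$ and all parameter values.

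### 2.2 Optimality in large scale settings

Let $\mathcal F_M$ consist of the normalized integrands $f/\prod_c\Gamma(\mu_c)$ with $\mu_0=B_0=1$, shapes in $[1,M]$, and arbitrary $C$ and $B_1,\dots,B_C$.

A **sampling method** is a deterministic procedure of the following kind. It first receives a $K$-window for a $K$ of its choice. It then requests at most $n$ values of the integrand, each to a positive relative tolerance. Points and tolerances may be chosen adaptively, and the output may be any function of the answers. The method has no other information, and it must succeed for all admissible answers. The rule (5) is such a method.

**Theorem 2.2.** *Let $M\ge4$. If a sampling method has relative error at most $\varepsilon$ on $\mathcal F_M$, then for every $0<T\le\log(M/2)$,*
$$
\varepsilon\ge\frac1{30(n+4)^2}\exp\Big(-T-\frac{\pi^2(n+4)}T\Big). \tag{6}
$$
*Consequently there are absolute constants $c_0,\varepsilon_0>0$ such that $n\ge c_0L\min\{L,\log M\}$ whenever $\varepsilon\le\varepsilon_0$.*

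*Proof.* See Appendix 6.3. □

For small $\varepsilon$ and every $M\ge L$, the number of samples needed is thus $\Theta(L\min\{L,\log M\})$, and Theorem 2.1 attains it.

### 2.3 Separate densities between communities

The single parameter $\eta_{out}$ was adopted in [1] for tractability. Suppose instead that each pair of communities has its own density $\eta_{ce}$, subject to $\max_{c<e}\eta_{ce}\le\min_cb_c\eta_c$. Splitting according to the community that attains the minimum expresses the probability of this constraint as a positive combination of $C$ integrals of the form
$$
\tilde I=\int_{\mathbb R}\tilde f,\qquad \tilde f(t)=f(t)\prod_{j=1}^D\gamma(\nu_j,A_je^t).
$$
Here the $\mu_i$ in $f$ are within-community shapes, and the $\nu_j$ are between-community shapes. The integrals of [7] also have this form.

**Theorem 2.3.** *Let all shapes and rates be positive, let $K\ge2$, and put $\underline\mu=\min(1,\min_i\mu_i)$. A composite Gauss–Legendre rule with $O(K^2/\underline\mu)$ points, determined by $K$ and the interval $\{\tilde f\ge e^{-K}\max\tilde f\}$, gives $\tilde I$ with relative error at most $2e^{-K}$. The implied constant is absolute.*

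*Proof.* See Appendix 6.4. □

## 3 Inference

To use (5) inside a sampler, one must locate a window and evaluate the incomplete gamma functions. Both can be done at a cost that does not depend on the shapes or rates. An *operation* means an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$, on real numbers.

**Theorem 3.1.** *For all $C\ge1$, all $\mu_i,B_i>0$ and $0<\varepsilon\le1/2$, a deterministic algorithm computes the integral (1) to relative error $\varepsilon$ in $O(C\log^4(C/\varepsilon))$ operations. The implied constant is absolute.*

*Proof.* See Appendix 6.5. □

The algorithm first solves the piecewise linear equation $B_0x+\sum_c(B_cx-\mu_c)_+=\mu_0$, which gives the location and scale of $f$. It then finds a window by bisection and applies (5).

The computed score is a fixed function of $\boldsymbol z$. A Gibbs sampler that uses it therefore leaves invariant a distribution $\hat p$ satisfying
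$$
\frac{1-\varepsilon}{1+\varepsilon}\le\frac{\hat p(\boldsymbol z\mid G)}{p(\boldsymbol z\mid G)}\le\frac{1+\varepsilon}{1-\varepsilon}\qquad\text{for every partition }\boldsymbol z .
$$
This includes nearly bipartite partitions, for which the asymptotic formulas of [1] lose accuracy.

## 4 Results and Discussion

TABLE 2: Evaluations of the integral (1).

| Method | Shapes | Size | Guarantee |
|---|---|---|---|
| [1, Theorem 2.1] | real | $C!\,K^C$ terms | error tends to 0 |
| [1, Theorem 2.2] | integer | $\prod_c\mu_c$ terms as written | exact |
| [1, Section 3.1] | integer, large | $O(C)$ incomplete gamma values | asymptotic |
| Theorem 2.1 | real | $O(L^2)$ values of $f$ | relative error $\varepsilon$ |
| Theorem 3.1 | real | $O(C\log^4(C/\varepsilon))$ operations | relative error $\varepsilon$ |

A sharper analysis of the series in [1] could not give a uniform bound. Each of its terms contains the factor $B_1^{\mu_1}$. For fixed $K$, the series therefore tends to zero as $B_1\to0$, while $I$ has a positive limit. Its worst-case relative error is at least 1 for every $K$. For $C=2$ and small shapes it may still be the cheaper choice in practice.

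For integer shapes, [1, Theorem 2.2] identifies $B_0^{\mu_0}I/\prod_{i=0}^C\Gamma(\mu_i)$ with a negative multinomial distribution function. Theorem 3.1, with Lemma 6.6 for the gamma factors, evaluates that function to relative error $\varepsilon$ in a number of operations independent of the counts.

The lower bound uses instances with very large $C$. It does not apply to fixed $C$, or to methods that use the parameters in other ways. The operation count in Theorem 3.1 is not claimed to be optimal. We do not analyze rounding errors or report experiments.

## 5 Conclusion

One formula evaluates the Bayesian Cut integral for small and large graphs, real shapes and any number of communities, with an explicit relative error. Its worst-case length has the optimal order among deterministic sampling methods. The uniformity comes from inequality (3), so the quadrature estimate also applies to any other product of entire log-concave factors satisfying it. The best constant in front of $\log^2(1/\varepsilon)$ remains open.

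## 6 Appendix

### 6.1 An inequality for the incomplete gamma function

Fix $\mu>0$ and put $p(z)=\exp(\mu z-e^z)$ and $g(z)=\Gamma(\mu,e^z)$. Since $g'=-p$, the function $g$ extends to an entire function. On the real line define
$$
h=p/g,\qquad m=h+\mu-e^t .
$$
The first lemma collects classical facts about the mean residual life of a gamma variable.

**Lemma 6.1.** *We have $h'=hm$ and $\min(1,\mu)\le m\le\max(1,\mu)$. In particular $h$ is increasing and $g$ is log-concave. If $\mu\le1$, then $m$ is nondecreasing.*

*Proof.* Differentiation gives $h'=hm$. Put $x=e^t$. By the identity $\Gamma(\mu+1,x)=\mu\Gamma(\mu,x)+x^\mu e^{-x}$, the number $m(t)$ is the mean of the density proportional to $(x+v)^{\mu-1}e^{-v}$ on $v>0$.

For $x'>x$, the likelihood ratio $((x'+v)/(x+v))^{\mu-1}$ is nonincreasing in $v$ if $\mu\ge1$ and nondecreasing if $\mu\le1$. Hence $m$ is respectively nonincreasing or nondecreasing. Its limits as $x\to0$ and $x\to\infty$ are $\mu$ and 1. □

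**Lemma 6.2.** *For every $\mu>0$, both $p$ and $g$ satisfy (3). Hence so does $f$.*

*Proof.* Inequality (3) is preserved by real translations, positive multiples and products, so the last assertion follows from the first. For $p$ it reads $1-\cos y\le2(\cosh2y-1)$, which is true.

For $g$, we may assume $y>0$ by symmetry. Fix $t$, put $x=e^t$, and write $h,m$ for $h(t),m(t)$. Define
$$
u(y)=\frac{g(t+iy)}{g(t)},\qquad q(y)=\frac{p(t+iy)}{p(t)},\qquad R(s)=\int_0^s\big(h(t+v)-h\big)\,dv .
$$
Then $R\ge0$ and $R(s)+R(-s)=\log\frac{g(t)^2}{g(t+s)g(t-s)}$. It therefore suffices to prove
$$
\log|u(y)|\le R(2y). \tag{7}
$$

We use two bounds on $u$. First, $|q(y)|=e^{x(1-\cos y)}$, and
$$
u'=-ihq,\qquad (u-q)'=-i(m+x-xe^{iy})q,\qquad (e^{ihy}u)'=ihe^{ihy}(u-q).
$$
Integrating the last two identities from $u(0)=q(0)=1$ gives
$$
|u(y)|\le1+h\int_0^y(y-v)\big(m+x\min(v,2)\big)e^{x(1-\cos v)}dv. \tag{8}
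$$

Second, for $y<\pi$ and $\zeta=xe^{iy}$ we have $\Gamma(\mu,\zeta)=e^{-\zeta}\int_0^\infty(\zeta+v)^{\mu-1}e^{-v}dv$. Since $(x+v)\cos(y/2)\le|\zeta+v|\le x+v$,
$$
\log|u(y)|\le x(1-\cos y)+(1-\mu)_+\log\sec(y/2). \tag{9}
$$

We also use the identity
$$
h(t+v)-h=x(e^v-1)+m(t+v)-m. \tag{10}
$$

*Case 1: $\mu\ge1$ and $m\le x(e^y-1)$.* For $v\ge y$, (10) gives $h(t+v)-h\ge x(e^v-e^y)\ge x(v-y)$. Thus $R(2y)\ge xy^2/2$.

If $y\le\pi$, then (9) and continuity give $\log|u(y)|\le xy^2/2$. If $y>\pi$, note that $h=m+x-\mu\le x$, so $|u'|\le xe^{2x}$. Integrating from $\pi$ gives $|u(y)|\le e^{2x}(1+x(y-\pi))$. Hence $\log|u(y)|\le x(2+y-\pi)\le xy^2/2$.

*Case 2: $\mu\ge1$ and $m>x(e^y-1)$.* For $0\le v\le y$, the left side of (10) is nonnegative, so
$$
m(t+v)\ge m-x(e^v-1)\ge m(1-v/y).
$$
Because $h'=hm$, it follows that $h(t+v)\ge h\,e^{m\min(v,y)/2}$ for all $v\ge0$. With $\kappa=my$, this yields
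$$
R(2y)\ge hy\sum_{j\ge1}\frac{(\kappa/2)^j}{j!}\Big(1+\frac1{j+1}\Big).
$$
On the other hand, $x\le m/y$ and (8) give
$$
|u(y)|-1\le hy\kappa\int_0^1(1-s^2)e^{\kappa s^2/2}ds=hy\sum_{j\ge1}\frac{(\kappa/2)^j}{j!}\,\frac{4j}{4j^2-1}.
$$
The second series is termwise smaller than the first, which proves (7).

*Case 3: $\mu<1$.* By Lemma 6.1, the function $h'=hm$ is nondecreasing, and $hm=x+m'(t)\ge x$. Therefore
$$
R(2y)\ge2hmy^2\ge2xy^2 .
$$
Also $h\le m+x\le1+x$. There are three subcases.

- Suppose $x\le1/4$. Then $m(m+x)\ge x\ge4x^2$, so $m\ge3x/2$. Hence $(m+2x)e^{2x}\le\frac73e^{1/2}m<4m$, and (8) gives $|u(y)|\le1+2hmy^2$.
- Suppose $x>1/4$ and $y\le3$. The function $y^{-2}\log\sec(y/2)$ is increasing, since its Taylor coefficients are nonnegative, and it is below $3/8$ at $y=3$. So (9) gives $\log|u(y)|\le xy^2/2+3y^2/8\le2xy^2$.
- Suppose $x>1/4$ and $y>3$. Then $h\le5x$ and $|u(y)|\le1+hye^{2x}$. So $\log|u(y)|\le x(2+5y)\le2xy^2$.

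In each subcase (7) holds. □

### 6.2 Proof of Theorem 2.1

**Lemma 6.3.** *Let $\varphi$ be positive, continuous, log-concave and integrable on a closed, possibly unbounded, interval. Let $\varphi^*$ be its maximum there.*

*(a) For $\Lambda>0$, the set $\{\varphi<e^{-\Lambda}\varphi^*\}$ carries at most a fraction $e^{-\Lambda}$ of the integral.*

*(b) If the interval is $[a,b]$, $K\ge2$ and $\varphi\ge e^{-3K/2}\varphi^*$ on it, then $(b-a)\varphi^*\le2K\int_a^b\varphi$.*

*Proof.* Treat each side of the mode separately.

For (a), suppose that $\varphi=e^{-\Lambda}\varphi^*$ at distance $s_0$ from the mode. At distance $s$, the function is at least $\varphi^*e^{-\Lambda s/s_0}$ when $s\le s_0$, and at most this when $s\ge s_0$. The ratio of outer to inner mass is thus at most $e^{-\Lambda}/(1-e^{-\Lambda})$.

For (b), the same chord bound with $\Lambda=3K/2$ gives $\int_a^b\varphi\ge(b-a)\varphi^*(1-e^{-\Lambda})/\Lambda$. □

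**Lemma 6.4.** *Let $\varphi$ be entire, positive and log-concave on $\mathbb R$, and satisfy (3). Let $K\ge2$ and $\varphi^*=\max_{[a,b]}\varphi$, and suppose $\varphi\ge e^{-3K/2}\varphi^*$ on $[a,b]$. Then*
$$
\Big|\sum_{k\in\mathbb Z}w_k\varphi(t_k)-\int_a^b\varphi\Big|\le4e^{-K}\int_a^b\varphi .
$$
*If $J\ge K(K+\log K)$ is an integer, the terms with $|k|>J$ sum to at most $4e^{-K}\int_a^b\varphi$.*

*Proof.* We use [12, Theorem 5.1]. It states that if $\Phi$ is analytic in $|\operatorname{Im}z|<d$, tends to zero uniformly there as $|\operatorname{Re}z|\to\infty$, and satisfies $\int|\Phi(s+iv)|\,ds\le A$ for all $|v|<d$, then
$$
\Big|\frac1K\sum_{k\in\mathbb Z}\Phi(k/K)-\int_{\mathbb R}\Phi\Big|\le\frac{2A}{e^{2\pi dK}-1}.
$$
Take $d=\arctan(1/2)$, so that $2\pi d>2.9$, and
$$
\Phi(z)=\frac{r\,\varphi\big(t_0+r\tanh(z/2)\big)}{1+\cosh z}.
$$

For $|v|<d$, write $\tanh((s+iv)/2)=\xi+i\omega$. Then $|\xi|<1$ and
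$$
2|\omega|=(1-\xi^2-\omega^2)\tan|v|\le(1-\xi^2)/2 .
$$
Put $t=t_0+r\xi$ and $y=r|\omega|$. The numbers $\theta_+=2y/(b-t)$ and $\theta_-=2y/(t-a)$ satisfy $\theta_++\theta_-=4|\omega|/(1-\xi^2)\le1$. In particular $t\pm2y\in[a,b]$, and log-concavity gives $\varphi(t\pm2y)\ge e^{-3K\theta_\pm/2}\varphi(t)$. By (3),
$$
|\varphi(t\pm iy)|\le e^{3K/2}\varphi^*.
$$

Next, $|1+\cosh(s+iv)|=\cosh s+\cos v$, whose reciprocal has integral $2v/\sin v<2.1$ over $s\in\mathbb R$. Lemma 6.3(b) gives $r\varphi^*\le K\int_a^b\varphi$. The relative error is therefore at most
$$
\frac{4.2\,Ke^{1.5K}}{e^{2.9K}-1}\le4e^{-K},
$$
where we used $Ke^{-0.4K}<0.92$ and $K\ge2$.

Finally, comparison with an integral gives
$$
\sum_{k>J}w_k\le b-t_J\le\rho:=2re^{-J/K}, \tag{11}
$$
and symmetrically at $a$. For $J\ge K(K+\log K)$, the omitted terms total at most $2\rho\varphi^*\le4e^{-K}\int_a^b\varphi$. □

*Proof of Theorem 2.1.* By Lemmas 6.2 and 6.4 and the definition of a window, the sum over all $k\in\mathbb Z$ is within $5e^{-K}I$ of $I$. It remains to bound the terms with $|k|>J$ by $4e^{-K}I$. Lemma 6.4 does so if $J\ge K(K+\log K)$. We may thus assume $J\ge2K\log(6MK)$.

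Let $h_c$ be the function $h$ for the shape $\mu_c$, and put
$$
S(t)=B_0e^t+\sum_ch_c(t+\log B_c).
$$
Then $F'=S-\mu_0$ and $S(t^*)=\mu_0$. Lemma 6.1 gives $S/M\le S'\le MS$.

*Length of the window.* The lower bound on $S'$ gives $|F'(t^*\pm s)|\ge\mu_0(1-e^{-s/M})$ for $s\geq 0$. Hence $F(t^*\pm s)\ge\mu_0(s-M)\ge s/M-1$ for $s\ge M$. Since $F\le3K/2$ on the window, $r\le M(3K/2+1)\le2MK$. The number $\rho$ in (11) is therefore at most $1/(9MK)$.

*Slope at the ends.* For $t\ge t^*$, the upper bound on $S'$ gives
$$
MF(t)\ge\int_{t^*}^t\Big(1-\frac{\mu_0}S\Big)S'=S(t)-\mu_0-\mu_0\log\frac{S(t)}{\mu_0}\ge\frac{S(t)}2-\mu_0 .
$$
So $F'\le2MF+\mu_0$ there. For $t\le t^*$ we have $|F'|\le\mu_0$. Thus $|F'|\le M(2F+1)$ everywhere, and $|F'|\le4MK$ wherever $F\le(3K+1)/2$. It follows that $|F-F(b)|\le1/2$ on $[b-\rho,b+\rho]$. By (11),
$$
\sum_{k>J}w_kf(t_k)\le\rho\max_{[b-\rho,b]}f\le e\int_b^{b+\rho}f .
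$$
The same argument applies at $a$. The omitted terms total at most $e\cdot e^{-K}I<4e^{-K}I$. □

### 6.3 Proof of Theorem 2.2

Write $x=e^t$. Consider functions
$$
x\exp\Big(-x-\sum_jc_jx^{\lambda_j}\Big),\qquad c_j\ge0,\quad\lambda_j\in[1,M], \tag{12}
$$
with a finite, nonzero sum. They are log-concave in $t$.

They are also limits of members of $\mathcal F_M$. Indeed, if $c>0$ and $B^\lambda=c\,\Gamma(\lambda+1)/N$, then $(\Gamma(\lambda,Bx)/\Gamma(\lambda))^N\to e^{-cx^\lambda}$ locally uniformly in $x\ge0$ as $N\to\infty$. All the integrands are bounded by $e^{t-e^t}$, so they converge both uniformly and in $L^1(dt)$.

Put $\ell=n+4$, $\tau=T/\ell$ and $\nu_j=e^{j\tau}-\frac12$ for $0\le j<\ell$. Then $\nu_j+\nu_k\in[1,M]$. Define
$$
A(x)=\frac1\ell\sum_jx^{\nu_j},\qquad f_0(t)=x\,e^{-x-A(x)^2}.
$$
Give the method the window $[a,b]=\{f_0\ge e^{-5K/4}\max f_0\}$, and answer its requests with the values of $f_0$. By Lemma 6.3(a), both window conditions hold strictly. The tolerances are positive, so this run is admissible for all sufficiently close approximants of $f_0$ in $\mathcal F_M$.

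The sample points, the endpoints $a,b$ and the mode of $f_0$ make at most $\ell-1$ points. Hence there is a function
$$
Q(x)=\frac1\ell\sum_ja_jx^{\nu_j},\qquad a_j\in\mathbb R,\quad\max_j|a_j|=1,
$$
such that $Q(e^t)$ vanishes at all of them. Put $f_1=f_0e^{Q^2}$. It has the form (12), because
$$
A^2-Q^2=\ell^{-2}\sum_{j,k}(1-a_ja_k)x^{\nu_j+\nu_k}.
$$
At each of the chosen points, $f_1$ and $f_0$ have the same value and derivative. By log-concavity they have the same maximum and the same level interval $[a,b]$. The same run is therefore admissible for close approximants of $f_1$.

Both integrals are at most 1, and the method returns the same number for both. Passing to the limit gives
$$
2\varepsilon\ge\int f_1-\int f_0\ge e^{-2}\int_0^1Q(x)^2dx .
$$

The Müntz distance formula [16, Section 4.2] states that the squared distance in $L^2[0,1]$ from $x^{\nu_j}$ to the span of the other $x^{\nu_k}$ is
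$$
\frac1{2\nu_j+1}\prod_{k\ne j}\Big(\frac{\nu_j-\nu_k}{\nu_j+\nu_k+1}\Big)^2 .
$$
For our exponents this equals $\frac12e^{-j\tau}\prod_{k\ne j}\tanh^2(|j-k|\tau/2)$. Moreover,
$$
\sum_{k\ge1}\log\coth\frac{k\tau}2\le\frac1\tau\int_0^\infty\log\coth\frac s2\,ds=\frac{\pi^2}{4\tau}.
$$
So the squared distance is at least $\frac12e^{-T-\pi^2/\tau}$. Choosing $j$ with $|a_j|=1$ gives $\int_0^1Q^2\ge e^{-T-\pi^2\ell/T}/(2\ell^2)$. Since $4e^2<30$, this proves (6).

For the last assertion take $T=\min\{\log(M/2),L/2\}$, which is at least $\frac12\min\{L,\log M\}$. Either $\ell>L^2$, or (6) gives $\pi^2\ell/T\ge L/2-\log(30L^4)\ge L/4$ for large $L$. Both alternatives give the stated bound on $n=\ell-4$. □

### 6.4 Proof of Theorem 2.3

**Lemma 6.5.** *For every $\nu>0$, the entire function $g(z)=\gamma(\nu,e^z)$ is log-concave on $\mathbb R$ and satisfies*
$$
|g(t+iy)|\,g(t+3y)\,g(t-3y)\le g(t)^3\qquad(t\in\mathbb R,\ |y|\le1/3). \tag{13}
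$$

*Proof.* Define $p,u,q,x$ as in Appendix 6.1, with shape $\nu$ and the present $g$. Put $h=p/g$ and $m=h-\nu+e^t$. Then $h'=-hm$. For a gamma variable $X$ of shape $\nu$ and rate 1, $m=\mathbb E[x-X\mid X<x]>0$. So $h$ decreases and $g$ is log-concave.

Let $R(s)=\int_0^s(h(t-v)-h)\,dv$. As before, it suffices to show $\log|u(y)|\le R(3y)$ for $0<y\le1/3$. We have
$$
h(t-v)-h=x(1-e^{-v})+m(t-v)-m .
$$

Suppose $m\le xy$. Then
$$
R(3y)\ge x\int_y^{3y}\Big(v-\frac{v^2}2-y\Big)dv=x\Big(2y^2-\frac{13}3y^3\Big)\ge\frac{xy^2}2 .
$$
The representation $g(z)=e^{\nu z}\int_0^1s^{\nu-1}\exp(-se^z)\,ds$ gives $\log|u(y)|\le x(1-\cos y)\le xy^2/2$, as required.

Suppose $m>xy$. Then $m(t-v)\ge m-xv\ge m(1-v/y)$ for $0\le v\le y$. Bound (8) still holds, because
$$
(u-q)'=i(m-x+xe^{iy})q,\qquad(e^{-ihy}u)'=-ihe^{-ihy}(u-q).
$$
The series comparison in Case 2 of Lemma 6.2 now gives $\log|u(y)|\le R(2y)\le R(3y)$. □

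*Proof of Theorem 2.3.* For log-concave functions, (3) implies (13). Hence $\tilde f$ is log-concave and satisfies (13). Let $\tilde t$ be its mode and $\tilde f^*$ its maximum. Put $\tilde F=\log(\tilde f^*/\tilde f)$ and $[a,b]=\{\tilde F\le K\}$.

We have $\tilde F'=S-U$, where $S$ is as in Appendix 6.2 and $U\ge\mu_0\ge\underline\mu$ is nonincreasing. Since $S'\ge\underline\mu S$ and $S(\tilde t)=U(\tilde t)$, we get $|\tilde F'(\tilde t\pm s)|\ge\underline\mu(1-e^{-\underline\mu s})$. Thus $\tilde F(\tilde t\pm s)\ge\underline\mu s-1$, and $b-a\le2(K+1)/\underline\mu$.

Remove a piece of length $(b-a)e^{-3K}$ from each end of $[a,b]$. By Lemma 6.3, the mass outside the remaining interval is at most $(e^{-K}+4Ke^{-3K})\tilde I$.

Cut the remaining interval at its midpoint and at the points where the distance to $\{a,b\}$ doubles. Subdividing further gives $O(K+b-a)$ panels. Each has half-length $\delta\le1/6$ and midpoint at distance at least $8\delta$ from $\{a,b\}$.

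By (13), $|\tilde f|\le e^{2K}\tilde f^*$ on the disc of radius $2\delta$ about each midpoint. By Cauchy's estimates, the Taylor polynomial of degree $2n-1$ approximates $\tilde f$ on the panel to within $2\cdot4^{-n}e^{2K}\tilde f^*$. The $n$-point Gauss–Legendre rule has positive weights and integrates this polynomial exactly. Its total error over the panels is therefore at most
$$
4^{1-n}e^{2K}(b-a)\tilde f^*\le8K\,4^{-n}e^{2K}\tilde I .
$$
With $n=\lceil4K\rceil$, the errors sum to less than $2e^{-K}\tilde I$. The number of points is $O(K^2/\underline\mu)$. □

### 6.5 Proof of Theorem 3.1

**Lemma 6.6.** *For $\mu>0$, $x\ge0$ and $K\ge8$, the value $\Gamma(\mu,x)$ can be computed to relative error $9e^{-K}$ in $O(K^2)$ operations.*

*Proof.* We have $\Gamma(\mu,x)=\int_{\log x}^\infty p$. On this domain, $p$ is largest at $\log X$, where $X=\max(x,\mu)$. Put
$$
\Delta(s)=\log\frac{p(\log X)}{p(\log X+s)}=(X-\mu)s+X(e^s-1-s).
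$$

Let $s_+=\min\{1/(X-\mu),\log(1+X^{-1/2})\}$, with $1/0=\infty$. For $s\ge0$,
$$
2(e^s-1-s)\le(e^s-1)^2\le e^{2s}-1-2s .
$$
Hence $\Delta(s_+)\le3/2$ and $\Delta(2s_+)\ge1$.

The side to the left of $\log X$ is needed only if $x<\mu$. In that case let $s_-=\max(\mu^{-1},\mu^{-1/2})$. The bounds $s^2/(2+s)\le e^{-s}-1+s\le\min(s,s^2)$ give $\Delta(-s_-)\le1\le\Delta(-2s_-)$.

By convexity, $\Delta$ reaches $K+1$ on each side at a distance between $s_\pm$ and $2(K+1)s_\pm$. In $O(K)$ bisection steps, approach these points from the inside to within $e^{-2K}s_\pm$. Intersect the resulting interval with the domain. By Lemma 6.3(a), the fraction of mass lost is at most $e^{-K-1}+2e^{3/2-2K}\le e^{-K}$. Now apply Lemma 6.4 to $p$. □

**Lemma 6.7.** *In $O(C\log(2C))$ operations one can compute $\hat t$ and $\sigma>0$ such that, for all $K\ge0$,*
$$
f^*\le\frac{e(C+1)^2}\sigma I,\qquad\int_{|t-\hat t|>8(C+1+2K)\sigma}f\le e^{-2K}I .
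$$

*Proof.* On the cone $\{s_c\ge t\text{ for all }c\}\subset\mathbb R^{C+1}$, let
$$
V(t,s)=B_0e^t-\mu_0t+\sum_c(B_ce^{s_c}-\mu_cs_c)+\text{const},
$$
with the constant chosen so that $\min V=0$. Put $V=\infty$ off the cone. Then $V$ is convex, and $f(t)$ is proportional to $\int e^{-V(t,s)}ds$. The profile $H(t)=\min_sV(t,s)$ has the convex increasing derivative
$$
H'(t)=B_0e^t-\mu_0+\sum_c(B_ce^t-\mu_c)_+ .
$$
This is piecewise linear in $e^t$, so its zero $\hat t$ is found by sorting the numbers $\mu_c/B_c$.

Put $x_i=B_ie^{\hat t}$, $d_0=x_0$, $d_c=(x_c-\mu_c)_+$, and
$$
\sigma=\min_{i:\,d_i>0}\max(x_i^{-1/2},d_i^{-1}).
$$
Then $\max_i\min(x_i\sigma^2,d_i\sigma)=1$. For $v\ge0$,
$$
-H'(\hat t-v)=\sum_{i=0}^C\min\{x_i(1-e^{-v}),d_i\}.
$$
Since $d_i\le x_i$, the $i$th summand lies between $\frac12\min(x_iv,d_i)$ and $\min(x_iv,d_i)$. Integrating gives
$$
H\big(\hat t-\sigma/(C+1)\big)\le1,\qquad H(\hat t-\sigma)\ge1/4 .
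$$
Convexity of $H'$ gives $H(\hat t+\sigma)\ge H(\hat t-\sigma)$. Hence $H(t)\ge|t-\hat t|/(4\sigma)$ whenever $|t-\hat t|\ge\sigma$.

*The tail bound.* If $z^*$ minimizes $V$, then $V(z^*+w/2)\le V(z^*+w)/2$. Therefore
$$
\int_{V\ge u}e^{-V}\le e^{-u/2}\int e^{-V/2}\le2^{C+1}e^{-u/2}\int e^{-V}.
$$
Taking $u=2(C+1+2K)$ proves the second inequality of the lemma.

*The height bound.* Let $A_u(t)$ be the $C$-dimensional volume of the section of the convex set $\{V\le u\}$ at $t$. For $u\ge1$, this set has width at least $\sigma/(C+1)$ in the $t$ direction. It contains the cones that join the section to its two extreme points in that direction. Hence $\operatorname{vol}\{V\le u\}\ge A_u(t)\sigma/(C+1)^2$. Consequently,
$$
\int e^{-V(t,s)}ds=\int_0^\infty e^{-u}A_u(t)\,du\le\int_0^\infty e^{-u}A_{u+1}(t)\,du\le\frac{e(C+1)^2}\sigma\int e^{-V}.\qquad\square
$$

*Proof of Theorem 3.1.* Let $K=\max\{8,\log(11/\varepsilon)\}$. Divide the interval $|t-\hat t|\le8(C+1+2K)\sigma$ into $N$ equal cells of length at most $\sigma e^{-2K-1}/(C+1)^2$. We may take $N$ to be a power of two with $\log N=O(K+\log C)$. The grid is only searched, not stored.

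By Lemma 6.7, each cell has mass at most $e^{-2K}I$, and so does the exterior of the grid. The interval $\{F\le1\}$ has mass at least $(1-1/e)I$, so it contains a grid point.

By Lemma 6.6, a value of $\log f$ can be computed to absolute error $\delta=\min\{1/(4N),e^{-2K}\}$ in $O(C(K+\log C)^2)$ operations. All values below are computed to this accuracy.

*Locating the peak.* Bisection on the signs of successive differences finds a grid point $t^\circ$ whose computed value is at least those of its neighbours. By convexity, $F$ falls by at most $2\delta$ per cell as one moves away from $t^\circ$. Therefore $F(t^\circ)\le1+2\delta N\le3/2$.

*Locating the window.* Say that a grid point $t$ passes if the computed value of $\log f(t^\circ)-\log f(t)$ is at most $K+2$. A passing point has $F\le K+4\le3K/2$, and a failing point has $F>K+1$.

If the last grid point passes, let it be $b$. Otherwise, bisection finds a passing point $b\ge t^\circ$ whose right neighbour fails. By convexity, $F>K+1$ beyond that neighbour. Choose $a$ symmetrically.

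The complement of $[a,b]$ is covered by $\{F>K+1\}$, two cells, and the exterior of the grid. Its mass is at most $(e^{-K-1}+3e^{-2K})I\le e^{-K}I$. So $[a,b]$ is a $K$-window, found with $O(K+\log C)$ values of $f$.

*Summation.* Evaluate (5) with $J=\lceil K(K+\log K)\rceil$. The weights are positive, so the relative error is at most $(1+9e^{-K})e^\delta-1\le11e^{-K}\le\varepsilon$. The total number of operations is
$$
O\big(C\,(K^2+\log C)(K+\log C)^2\big)=O\big(C\log^4(C/\varepsilon)\big).\qquad\square
$$
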